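# Classification of the Constraint Matrices That Keep Interval Quadratic Programming Monotone for All Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine which linear constraints make the minimizer of a quadratic program monotone in interval-valued parameters for every choice of two-sided bounds, right-hand sides and linear cost. Each parameter shifts the linear cost or the bounds of one variable. When every variable carries a parameter, we prove that the constraints must form a forest of blocks of three kinds: balance equations, order constraints on pairs of variables, and the energy limits of a leaky periodic battery. This condition is sufficient for every positive diagonal Hessian, and it can be tested in polynomial time. If it fails, then for every positive definite Hessian some instance has a limit that is attained at no vertex of the parameter box. When some variables carry no parameter, we prove a coarser decomposition into blocks of pure complements and pure substitutes. We apply the classification to power supply scheduling.

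## I. Introduction

When the data of a quadratic program are known only up to intervals, one wants the upper and lower limits of each component of the minimizer. Ishizaki, Koike, Ramdani and Imura [1] observed that two vertex scenarios per component suffice if the minimizer is monotone in each parameter, in a direction that may depend on the component. They proved monotonicity for box constraints with certain Hessians, and for equality constraints on disjoint groups of variables with the identity Hessian. Later work treats particular dispatch models [2], [3]. The extension to general linear constraints was left open in [1].

Several sources of monotonicity are known. Sublattice constraints make variables complements [4]. Nested sums and generalized flows are the standard examples of substitutes [5], [6]. For separable costs, the direction in which one variable responds to another is governed by the solutions of minimal support of the constraints [7]–[9]. This is a criterion for one pair of variables, and it involves exponentially many vectors. If every variable and every slack must be monotone, it leads to series-parallel networks [8], [10], [11].

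Monotonicity in the sense of [1] does not concern the slacks of general inequality constraints, and many more systems then qualify. In this paper, we find all of them, under the requirement that monotonicity hold for all two-sided bounds and right-hand sides.

- With any number of auxiliary variables, every such system is a forest of blocks, each consisting purely of complements or purely of substitutes (Theorem 1).
- If every variable carries a parameter, only three explicit kinds of blocks are needed (Theorem 2), and the property is decidable in polynomial time (Corollary 1).

These conditions are sufficient for positive diagonal Hessians, and necessary whichever positive definite Hessian is used. The monotonicity of each kind of block follows from known ideas. What is new, to our knowledge, is that no other kind exists.

Section II states the problem, and Section III proves the classification. Section IV applies it to power supply scheduling, and Section V concludes.

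*Notation.* We write $\mathbb N[n]:=\{1,\dots,n\}$, and $e_{\mathcal I}$ for the columns of the unit matrix indexed by $\mathcal I$. The restriction of a vector $z$ to an index set $X$ is $z_X$. A nonzero vector of a subspace is *elementary* if its support is minimal. Any vector of the subspace supported within that support is a multiple of it. Every vector of a subspace is a *conformal* sum of elementary vectors, meaning that each nonzero entry of a summand has the sign of the corresponding entry of the sum [12].

## II. Problem Formulation

Consider

$$
x^*=\arg\min_{x\in\mathbb R^n}\ \tfrac12x^{\mathsf T}Qx-p^{\mathsf T}x
\quad\text{s.t.}\quad
\begin{cases}
b^-\le x\le b^+\\
c^-\le A_{\rm in}x\le c^+\\
A_{\rm eq}x=b_{\rm eq},
\end{cases}
\tag{1}
$$

where $Q$ is symmetric positive definite, $A_{\rm in}\in\mathbb R^{m\times n}$, and bounds may be infinite. As in [1], the parameter $d\in[\underline d,\overline d]\subseteq\mathbb R^\nu$ enters through

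$$
b^\pm=b_0^\pm+\delta_1e_{\mathbb N[\nu]}d,\qquad p=p_0+\delta_2e_{\mathbb N[\nu]}d,
\tag{2}
$$

with fixed $\delta_1,\delta_2\ge0$, not both zero. The variables $x_{\nu+1},\dots,x_n$ are *auxiliary*. An *instance* is a choice of $p_0$, $b_0^\pm$, $c^\pm$, $b_{\rm eq}$ and $[\underline d,\overline d]$ such that (1) is feasible for every $d$ in the box. Intervals may be single points.

*Definition 1:* An instance is *monotone* if there are $\sigma_{ij}\in\{-1,1\}$, $i,j\in\mathbb N[\nu]$, such that $\sigma_{ij}x_i^*$ is nondecreasing in $d_j$. The pair $(A_{\rm in},A_{\rm eq})$ is *admissible* if, for some positive definite $Q$, every instance is monotone.

In a monotone instance, the upper limit of $x_i^*$ is attained by taking $d_j=\overline d_j$ when $\sigma_{ij}=1$ and $d_j=\underline d_j$ otherwise. The opposite vertex gives the lower limit. The reach of this method is thus the subject of the following problem.

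*Problem 1:* Find all admissible pairs $(A_{\rm in},A_{\rm eq})$.

## III. Classification of Admissible Constraints

### A. Reduction to a Sign Condition

A *system* $(L,T)$ is a subspace $L\subseteq\mathbb R^E$ with a set $T\subseteq E$ of coordinates, called *ports*. It is *determinate* if there are signs $\sigma_{ij}=\sigma_{ji}$, with $\sigma_{ii}=1$, such that

$$
\sigma_{ij}v_iv_j\ge0\quad\text{for all } i,j\in T \text{ and all elementary } v\in L.
\tag{3}
$$

The system of (1) is

$$
L:=\{(x,A_{\rm in}x):A_{\rm eq}x=0\},\qquad E:=\mathbb N[n+m],\qquad T:=\mathbb N[\nu].
\tag{4}
$$

*Proposition 1:* The following are equivalent to one another and to admissibility.

(a) The system (4) is determinate.

(b) Every instance is monotone for every $Q=D+A_{\rm in}^{\mathsf T}WA_{\rm in}$, where $D$ is positive diagonal and $W$ is nonnegative diagonal.

(c) For some positive definite $Q$, the limits of $x_1^*,\dots,x_\nu^*$ are attained at vertices of the parameter box in every instance.

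Under (a), the signs in (3) serve for all instances in (b).

*Proof:* Clearly (b) implies admissibility, which implies (c). Lemma 6 in the Appendix shows that (c) implies (a). To derive (b) from (a), we use the exchange argument of [7], [9].

In terms of $z=(x,A_{\rm in}x)$, the objective is $\frac12\sum_eq_ez_e^2-p^{\mathsf T}x$ with $q_e\ge0$. Let $z$ and $z'$ be optimal for parameters $d$ and $d'$ that differ only in that $d'_j>d_j$. Write $z'-z\in L$ as a conformal sum of elementary vectors, and suppose that a summand $v$ has $v_j\le0$.

Each coordinate of $z+v$ and of $z'-v$ lies between those of $z$ and $z'$. Only the bounds on coordinate $j$ move, and they do not decrease. Since $v_j\le0$, the point $z+v$ is feasible for $d$ and $z'-v$ is feasible for $d'$. Moreover,

$$
(z_e+v_e)^2+(z'_e-v_e)^2\le z_e^2+z_e'^2 .
$$

The sum of the two linear terms changes by $\delta_2(d_j'-d_j)v_j\le0$. Thus $z+v$ is also optimal for $d$, contrary to uniqueness. Every summand therefore has $v_j>0$, and (3) gives $\sigma_{ij}(z_i'-z_i)\ge0$. ■

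Admissibility is therefore a property of $(L,T)$ alone. In particular, no Hessian can repair constraints that fail for $Q=I_n$.

### B. Constraints with Auxiliary Variables

We regard the coordinates as linear forms on $L$. For $X\subseteq E$, let $\lambda(X)$ be the dimension of the intersection of the spans of $X$ and of $E\setminus X$. If $\lambda(X)=0$, then $L$ is the direct sum of its projections to these two sets. We call $L$ *connected* if $\lambda(X)>0$ for all nonempty proper $X$.

A *minor* of $L$ is obtained by *fixing* some coordinates at zero and projecting out these and possibly other coordinates. We use three standard facts [13].

- (F1) Every elementary vector of a minor is the restriction of an elementary vector of $L$. Hence (3) passes to minors.
- (F2) If $L$ is connected, any two coordinates lie in the support of some elementary vector. Hence the signs in (3) are then unique.
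- (F3) (Tutte's linking theorem [13, Thm. 8.5.2].) For disjoint $X_0,Y_0\subseteq E$, there is a minor on $X_0\cup Y_0$ in which $\lambda(X_0)$ equals the minimum of $\lambda(X)$ in $L$ over $X_0\subseteq X\subseteq E\setminus Y_0$.

*Definition 2:* A system $(L,T)$ is a *forest* of the *blocks* $L_l\subseteq\mathbb R^{E_l}$ if the following hold.

1. The sets $E_l$ cover $E$. They may contain further coordinates, called *links*.
2. Distinct blocks share only links or elements of $T$, and the bipartite incidence graph of blocks and coordinates has no cycle.
3. $L$ is the projection to $E$ of $\{z: z_{E_l}\in L_l\text{ for all }l\}$.

The ports of a block are its links and its elements of $T$. A determinate block is a *complement block* if, after reversing the signs of some ports, one can take all $\sigma_{ij}=1$. It is a *substitute block* if one can similarly take $\sigma_{ij}=-1$ for all $i\ne j$.

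The next two lemmas are forms of standard facts about 2-sums of matroids.

*Lemma 1:* A forest of determinate blocks is determinate. For ports $i,j$ in the same tree, $\sigma_{ij}$ can be taken as the product, along the path from $i$ to $j$, of the signs between consecutive ports.

*Proof:* By (F1), we may retain all links as ports. Add the blocks one at a time, so that each shares at most one port with those before it. In a direct sum, every elementary vector is supported on one side. It thus suffices to join two determinate systems at one port $y$.

Let $v$ be elementary in the joined system. If $v_y=0$, its restriction to either side extends by zero. Then $v$ is supported on one side and is elementary there.

If $v_y\ne0$, both restrictions are elementary. Indeed, a vector of smaller support on one side could be extended by a multiple of the restriction of $v$ to the other side, contradicting minimality. For ports $i,j$ on opposite sides, $v_iv_jv_y^2=(v_iv_y)(v_yv_j)$ gives the stated sign. ■

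*Lemma 2:* Let $L$ be connected, and let $(X,Y)$ be a partition of $E$ with $\lambda(X)=1$. Let the form $y$ span the intersection of the spans of $X$ and $Y$, and put

$$
L_X:=\{(z_X,y(z)):z\in L\},\qquad L_Y:=\{(z_Y,y(z)):z\in L\}.
$$

Then $L$ is the forest of these two blocks. For any $j\in Y$, the block $L_X$ is a minor of $L$ on $X\cup\{j\}$, with $y$ a nonzero multiple of coordinate $j$. The symmetric statement holds for $L_Y$. In particular, if $(L,T)$ is determinate and $T$ meets both sides, then both blocks are determinate.

*Proof:* The forest contains $L$ and has dimension $\dim L_X+\dim L_Y-1=\dim L$, so it equals $L$.

By (F2), some elementary $v$ has $v_j\ne0$ and $v_X\ne0$. We have $y(v)\ne0$, since otherwise $(v_X,0)\in L$. Every $(u,\eta)\in L_X$ extends to $(u,\eta v_Y/y(v))\in L$. This is its only extension that vanishes on $Y\setminus\operatorname{supp}v$, because the difference of two such extensions has support strictly inside that of $v$.

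Fixing $Y\setminus\operatorname{supp}v$ and projecting to $X\cup\{j\}$ therefore gives $L_X$, with $z_j=\eta v_j/y(v)$. For the last assertion, take $j\in T$ and use (F1). ■

For distinct ports, define $\tau_{ijk}:=\sigma_{ij}\sigma_{ik}\sigma_{jk}$, which is unchanged by sign reversals. If $\tau$ is constant, multiplying each port $j\ne1$ by $\tau\sigma_{1j}$ turns all off-diagonal signs into $\tau$. The system is then a complement or substitute block. The key step is to show that a nonconstant $\tau$ forces a bottleneck.

*Lemma 3:* Let $(L,T)$ be connected and determinate. If $\tau$ is not constant, there is a partition $(X,Y)$ of $E$ with $\lambda(X)=1$ and at least two ports on each side.

*Proof:* Any two triples are joined by a sequence of triples that change one element at a time. Hence $\tau$ is nonconstant on some four ports. Its four values there have product $1$, so we may label the ports with

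$$
\tau_{134}=\tau_{234}=1,\qquad \tau_{123}=\tau_{124}=-1.
\tag{5}
$$

After sign reversals, $\sigma_{12}=-1$ and the other five signs are $1$.

Consider any minor on these ports of the form

$$
(z_3,z_4)^{\mathsf T}=B(z_1,z_2)^{\mathsf T},\qquad B\text{ nonsingular}.
\tag{6}
$$

Its four vectors in which $(z_1,z_2)$ or $(z_3,z_4)$ is a unit vector are elementary. By (3), both $B$ and $B^{-1}$ are entrywise nonnegative. Hence *$B$ has exactly one nonzero entry in each row and column*.

Suppose that the partition does not exist. By (F3), some minor has the form (6). Take a maximal independent set of the coordinates fixed in this minor, add $1$ and $2$, and extend to a basis of the forms on $L$. Expressing the other coordinates in this basis gives a tableau with columns $1,2$, rows $3,4$, and nonsingular corresponding submatrix $B$. In every such tableau, $B$ defines a minor of the form (6).

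The nonzero entries of a tableau define a bipartite graph on $E$, which is connected because $L$ is. In this graph, $B$ gives two disjoint edges. Choose the tableau so that the distance between these edges is least. After relabeling, they are $\{1,3\}$ and $\{2,4\}$. Let $h_0,h_1,\dots,h_{k+1}$ be a shortest path between them, so that $k\ge1$.

Suppose first that $k=1$. There are two possibilities.

- The vertex $h_1$ is a row adjacent to $1$ and $2$. Fix $h_1$ and all columns other than $1,2$. The resulting minor on the four ports is a line spanned by a vector with no zero entry. This forces all four values of $\tau$ to be $1$.
- The vertex $h_1$ is a column adjacent to $3$ and $4$. Fix all columns other than $1,2,h_1$, and project to the four ports. We obtain a hyperplane $\sum_{s=1}^4a_sz_s=0$ with all $a_s\ne0$. This forces $\sigma_{st}=-\operatorname{sgn}(a_sa_t)$, so all four values of $\tau$ are $-1$.

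Both possibilities contradict (5).

For $k\ge2$, we shorten the path by pivoting, a standard device [14]. Pivot on the entry joining $h_1$ and $h_2$. Outside the pivot row and column, this changes exactly the entries joining a neighbor of $h_1$ to a neighbor of $h_2$.

If $k=2$, then among the four ports $h_1$ is adjacent only to $h_0$, and $h_2$ only to $h_3$. The pivot makes exactly one off-diagonal entry of $B$ nonzero. The new $B$ is nonsingular with three nonzero entries, which is impossible.

If $k\ge3$, then $h_2$ is adjacent to none of the four ports, so $B$ is unchanged. The pivot creates the edge $h_0h_3$ and preserves the rest of the path from $h_3$ onward. This contradicts the choice of the tableau. ■

*Theorem 1:* For any $\nu\le n$, the pair $(A_{\rm in},A_{\rm eq})$ is admissible if and only if the system (4) is a forest of complement blocks and substitute blocks.

*Proof:* Sufficiency follows from Lemma 1 and Proposition 1. For necessity, we decompose any determinate system by induction on the number of ports. Direct summands can be treated separately, so let it be connected. If $\tau$ is constant or $|T|\le2$, it is a single block. Otherwise, Lemmas 3 and 2 split it into two determinate systems with fewer ports. Their forests, joined at the link, form the required forest. ■

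Thus constraints can mix complements and substitutes only through scalar links arranged in a forest.

### C. Constraints without Auxiliary Variables

Now let $\nu=n$. Every coordinate outside $T$ is then a linear form in the ports, and we call it a *row*.

*Definition 3:* A block with ports $y_1,\dots,y_k$, whose other coordinates are rows, is *basic* if it has one of the following forms after the ports are rescaled by nonzero constants.

- *Order block:* every equation and every row is a multiple of a form $y_s-\gamma y_t$ with $\gamma\ge0$, where $s,t,\gamma$ may vary.
- *Balance block:* the only equation is $y_1+\dots+y_k=0$, and every row is a multiple of a port.
- *Ring block:* $k\ge3$, there is no equation, and for one $\theta\in(0,1)$ every row is a multiple of a port or of one of the forms

$$
r_t:=(y_1+\dots+y_t)+\theta\,(y_{t+1}+\dots+y_k),\qquad t\in\mathbb N[k].
\tag{7}
$$

To interpret a ring, put $\rho:=\theta^{1/k}$, $u_t:=\rho^ty_t$ and $s_t:=\rho^tr_t/(1-\theta)$. Then (7) is equivalent to

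$$
s_t=\rho s_{t-1}+u_t,\qquad s_0=s_k.
\tag{8}
$$

These equations describe the stored energy of a leaky battery in periodic operation.

*Lemma 4:* Order blocks are complement blocks. Balance and ring blocks are substitute blocks.

*Proof:* In an order block, let $y$ be the port vector of an elementary vector. The positive part $y^+$ satisfies every relation $y_s=\gamma y_t$ with $\gamma\ge0$ that $y$ satisfies. It therefore defines a vector of the block with no larger support. Thus $y^+=0$ or $y^+=y$.

In a balance block, the elementary port vectors are the multiples of $e_s-e_t$.

For a ring, (F1) lets us assume that all forms (7) occur. Let $(u,s)$ be an elementary solution of (8). The indices with $u_t\ne0$ cut the cycle into arcs $[a,b)$. If there is only one such index, (3) is trivial. Otherwise, choose an arc on which $s\ne0$. Keep $s$ on this arc, set it to zero elsewhere, and define $u'$ by (8). Since $s_t=\rho^{t-a}s_a$ along the arc, the only nonzero entries of $u'$ are $u'_a=s_a$ and $u'_b=-\rho s_{b-1}$, which have opposite signs. The new solution has support within that of $(u,s)$, so the two are proportional. ■

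Call a system *irreducible* if it is connected, no row is zero or a multiple of another coordinate, and $\lambda(X)\ge2$ whenever $|X|\ge2$ and $|E\setminus X|\ge2$.

*Lemma 5:* An irreducible determinate system in which every coordinate is a linear form in the ports is a basic block.

*Proof:* Let $K$ be the projection of $L$ to the ports. For a set $I$ of rows, let $K_I\subseteq K$ be the subspace on which these rows vanish. Each $K_I$ is a minor and satisfies (3). By Lemma 3, we may assume that all signs are $1$, or that $|T|\ge3$ and all off-diagonal signs are $-1$.

*Case 1: all signs are $1$.* Conformal decomposition shows that $K$ contains the positive part of each of its vectors. It therefore contains the entrywise minimum of any two of its vectors. Two nonnegative elementary vectors are thus proportional or have disjoint supports. Hence $K$ has a basis $g_1,\dots,g_q\ge0$ with disjoint supports, and it is defined by equations $y_s=\gamma y_t$ with $\gamma\ge0$.

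Let $a$ be a row. If $a(g_l)a(g_{l'})>0$ for some $l\ne l'$, then $a(g_{l'})g_l-a(g_l)g_{l'}$ is an elementary vector of $K_{\{a\}}$ with entries of both signs. So at most one $a(g_l)$ is positive and at most one is negative. The system is an order block.

In the remaining cases, elementary vectors of $K_I$ have at most two nonzero entries, and two such entries have opposite signs. Every matrix with kernel $K_I$ consequently has the following property:

> (∗) Proportional nonzero columns are positive multiples of each other, and the number of directions among the nonzero columns equals the rank.

*Case 2: all off-diagonal signs are $-1$, and $K\ne\mathbb R^T$.* Write $y(A):=\sum_{s\in A}y_s$. By (∗), after positive rescaling, $K$ is defined by $y(C_l)=0$ for disjoint nonempty sets $C_1,\dots,C_q$, where $q\ge1$. Let $C_0$ be the set of remaining ports.

Append a row $a$ to these equations. The rank becomes $q+1$. Each $C_l$ with $l\ge1$ contributes as many directions as $a$ has distinct coefficients on it, and $C_0$ contributes one direction if $a$ is nonzero there. By (∗), modulo the equations, either $a$ is supported on $C_0$, or it is a multiple of $y(A)$ for a proper subset $A$ of one $C_l$. Connectivity now forces $C_1=T$.

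Suppose that there is a row $y(A)$. It is not a multiple of a port, so $|A|\ge2$ and $|T\setminus A|\ge2$. For another row $y(A')$, one of the four regions cut out by $A$ and $A'$ is empty. Otherwise the equation and the two rows would give four directions in rank at most three. Since $y(A')=-y(T\setminus A')$, every row is a form in the ports of $A$ alone or of $T\setminus A$ alone. Assigning the rows accordingly gives a partition with $\lambda=1$, contrary to irreducibility. So there is no row, and the system is a balance block.

*Case 3: all off-diagonal signs are $-1$, and $K=\mathbb R^T$.* By (∗), we may take the coefficients of every row to be nonnegative. Each row has at least two nonzero coefficients. For any two rows $a,b$, the nonzero pairs $(a_s,b_s)$ have at most two directions.

Suppose that a row $a$ has support $A\ne T$. If a row $b$ is not supported in $A$, the direction $(0,1)$ occurs, so $b_A$ is a multiple of $a_A$. Let $X$ consist of $A$ and the rows supported in $A$. The span of $E\setminus X$ lies in the span of $a$ and the ports outside $A$, so $\lambda(X)\le1$. Irreducibility then leaves only one element outside $X$. This element is a port that appears in no row, contrary to connectivity. Hence all rows have positive coefficients, and by connectivity there is at least one row.

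For distinct ports $s,t$, the ratio $a_s/a_t$ cannot be the same in all rows, since this would give $\lambda(\{s,t\})=1$. We say that the rows *separate* the ports.

Rescale the ports so that one row has all coefficients equal to $1$. Every other row takes exactly two values. Up to a factor, its entrywise logarithm is $\gamma_l\mathbf 1_{A_l}$, where $\gamma_l>0$ and $\emptyset\ne A_l\ne T$. The difference of two such logarithms also takes at most two values. It equals

$$
\gamma_l,\qquad -\gamma_{l'},\qquad \gamma_l-\gamma_{l'},\qquad 0
$$

on $A_l\setminus A_{l'}$, on $A_{l'}\setminus A_l$, on $A_l\cap A_{l'}$ and outside the union, respectively. The last two values lie strictly between the first two. There are therefore only two possibilities:

1. The sets $A_l$ and $A_{l'}$ are equal or complementary.
2. They are strictly nested, and $\gamma_l=\gamma_{l'}$.

Suppose that the first possibility occurs for $l\ne l'$. Since the rows separate at least three ports, some $A_{l''}$ defines a different bipartition. It is strictly nested with both sets, so $\gamma_l=\gamma_{l''}=\gamma_{l'}$. Equal sets would now give proportional rows. Complementary sets cannot both be nested with a third nonempty proper set. Thus the first possibility never occurs.

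The sets $A_l$ therefore form a chain with a common $\gamma$. Since the rows separate the ports, we may order the ports so that $A_l=\mathbb N[l]$ for $l=1,\dots,|T|-1$. These rows and the all-ones row are the forms (7) with $\theta=e^{-\gamma}$. The system is a ring block. ■

*Theorem 2:* Let $\nu=n$. The pair $(A_{\rm in},A_{\rm eq})$ is admissible if and only if the system (4) is a forest of order, balance and ring blocks.

*Proof:* Sufficiency follows from Lemmas 4 and 1 and Proposition 1. For necessity, we use induction on $|E|$ over determinate systems whose coordinates are linear forms in the ports. Apply the first of the following steps that is available.

1. If a row is zero or a multiple of another coordinate, remove it and decompose the rest. The row can be restored in a block containing that coordinate, or in any block if it is zero.
2. If $L$ is disconnected, decompose its direct summands.
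3. If a partition $(X,Y)$ has $\lambda(X)=1$ and $|X|,|Y|\ge2$, split the system by Lemma 2 and decompose both parts.

We verify step 3. If $X$ contained no port, then $Y$ would span all forms, so $X$ would span a space of dimension $\lambda(X)=1$. Step 1 would then apply. Hence both sides contain ports, and both parts are determinate. Each has fewer coordinates than $E$.

If a vector of $L_X$ vanishes on its ports, including the link, its extension by zero belongs to $L$ and vanishes on $T$. It is therefore zero. Thus the ports determine all coordinates of $L_X$, and likewise of $L_Y$.

If no step is available, the system is irreducible, and Lemma 5 applies. ■

The links constructed in this proof are linear forms in $x$. So, once suitable aggregate variables are introduced, every admissible model consists only of the three kinds of blocks.

*Corollary 1:* Let $\nu=n$, and let the data be rational. One can decide in polynomial time whether $(A_{\rm in},A_{\rm eq})$ is admissible and, if so, find the signs $\sigma$. For $Q$ as in Proposition 1(b), the exact limits in any instance then follow from at most $2n$ convex quadratic programs.

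*Proof:* Apply steps 1–3 until all pieces are irreducible. By the proof of Theorem 2, the pair is admissible exactly when all final pieces are basic.

The function $\lambda$ is submodular. A partition for step 2 or 3 is found by minimizing it with one or two prescribed elements on each side, which takes polynomial time [15]. Every step decreases the sum of the cubes of the sizes of the pieces, so there are at most $|E|^3$ steps. By Lemma 2, each piece is a minor of $L$ up to the scale of its links. Its tableaux consist of ratios of subdeterminants of the input and have polynomial size.

A connected piece with at most three coordinates is automatically determinate. In a larger irreducible piece, no two coordinates are proportional, and the three forms are tested as follows.

- An order block has no equation and two nonzero coefficients per row. Whether sign reversals make all these pairs opposite is a parity test on a graph.
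- A balance block has one equation and no row.
- For a ring, normalize one row to all ones, and check that the others form the chain found in Case 3 of Lemma 5.

Lemmas 4 and 1 give $\sigma$. ■

## IV. Application to Power Supply Scheduling

### A. Monotonicity Analysis

Divide a day into $N\ge3$ periods. Let $g_{t,l}$ be the output of generator $l$ in period $t$, and let $d_t$ be the uncertain demand. A battery with charging power $u_t$ and stored energy $s_t$ obeys (8) with $k=N$ and $0<\rho<1$. Supply and demand balance through $\sum_lg_{t,l}=d_t+u_t$. We impose arbitrary fixed bounds on $g$, $u$ and $s$, and minimize a separable strictly convex quadratic cost in $(g,u)$.

*Corollary 2:* Suppose that this problem is feasible for all $d\in[\underline d,\overline d]$. Then every $g^*_{t,l}$ is nondecreasing in every demand. The power $u_t^*$ is nonincreasing in $d_t$ and nondecreasing in $d_{t'}$ for $t'\ne t$.

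*Proof:* Represent the demand by a variable $w_t$ whose upper and lower bounds both equal $d_t$. This is (2) with $\delta_1=1$, $\delta_2=0$, and all other parameters fixed. Each period is a balance block on $g_{t,l}$, $-w_t$ and $-u_t$. It is attached at $u_t$ to one ring block. Lemmas 4 and 1 give the stated signs, and Proposition 1 applies. ■

The classification also gives negative answers. The scheduling model of [1] has one variable $x_t$ per period and one equation, which fixes $\sum_tx_t$. We can say exactly which inequality constraints may be added to it.

*Corollary 3:* Let $\nu=n$ and $A_{\rm eq}=(1,\dots,1)$. The pair $(A_{\rm in},A_{\rm eq})$ is admissible if and only if both of the following hold.

1. Modulo $A_{\rm eq}$, every row is a multiple of a sum $\sum_{t\in A}x_t$.
2. Any two of these sets $A$ are nested, are disjoint, or cover $\mathbb N[n]$.

*Proof:* The vectors $e_s-e_t$ are elementary in $\ker A_{\rm eq}$, so all off-diagonal signs are $-1$. Counting directions as in Case 2 of Lemma 5 gives both conditions. That count does not use irreducibility.

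Conversely, replace every set containing $1$ by its complement. Any two sets are then nested or disjoint. Introduce a link for each distinct set with at least two elements. Express it as the sum of the links of its maximal proper subsets and its remaining variables, and rewrite the equation in the same way. This gives a tree of balance blocks. ■

Limits on the energy accumulated up to each period are therefore admissible in that model. For $n\ge3$, even one ramp limit on $x_1-x_2$ is not.

### B. Numerical Example

To see the effect of a ramp limit, minimize $\frac12\|x-(d,0,0)^{\mathsf T}\|^2$ subject to $x_1+x_2+x_3=0$ and $|x_1-x_2|\le1$, with $d\in[0,3]$. The optimality conditions give

$$
x_2^*(d)=
\begin{cases}
-d/3, & 0\le d\le1\\
(d-3)/6, & 1\le d\le3.
\end{cases}
$$

Both endpoints give $x_2^*=0$, so the vertex scenarios suggest that no regulating capacity is needed in the second period. The true range is $[-1/3,0]$. By Proposition 1, a limit is missed in some instance for every positive definite Hessian.

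## V. Conclusion

We have classified the constraint matrices for which interval quadratic programming can be monotone for all two-sided bounds, right-hand sides and linear costs. When every variable carries a parameter, they are exactly the forests of order, balance and ring blocks, and they can be recognized in polynomial time. With auxiliary variables, they are exactly the forests of complement and substitute blocks, although we do not describe these blocks explicitly.

For Hessians outside the class in Proposition 1(b), our conditions are shown only to be necessary. A particular instance may also be monotone when its constraint matrices are not admissible.

## Appendix

*Lemma 6:* Suppose that the system (4) is not determinate. For every positive definite $Q$, there is an instance in which only one parameter varies and the upper limit of some $x_i^*$, $i\le\nu$, is attained at neither endpoint.

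*Proof:* There are ports $i\ne j$ and elementary vectors $u,w$ with $u_j=w_j=1$ and $u_i>0>w_i$. Put

$$
U:=\operatorname{supp}u\setminus\operatorname{supp}w,\qquad V:=\operatorname{supp}w\setminus\operatorname{supp}u .
$$

Let $L'$ consist of the vectors of $L$ supported in $\operatorname{supp}u\cup\operatorname{supp}w$. A vector of $L'$ that vanishes on $V$ is a multiple of $u$. One that vanishes on $U$ is a multiple of $w$.

For $\alpha\in[0,1]$, put $\omega_e:=\alpha$ on $U$ and $\omega_e:=1-\alpha$ on $V$. The form $\sum_{e\in U\cup V}\omega_ez_e^2$ is positive definite on $\{z\in L':z_j=0\}$. It thus has a unique minimizer $g(\alpha)$ on $\{z\in L':z_j=1\}$. This minimizer is rational in $\alpha$, with $g(0)=u$ and $g(1)=w$. We can therefore fix $\alpha\in(0,1)$ such that $g:=g(\alpha)$ has no zero entry on $U\cup V$. Stationarity gives a number $\mu$ such that

$$
\ell(z):=\sum_{e\in V}\omega_eg_ez_e=\mu z_j-\sum_{e\in U}\omega_eg_ez_e,\qquad z\in L'.
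\tag{9}
$$

Let $P$ be the polytope of all $z\in L'$ with

$$
g_ez_e\ge0\ \ (e\in V),\qquad g_e(z_e-g_e)\le0\ \ (e\in U),\qquad |z_e|\le R\ \ (e\ne j).
$$

For large $R$ and small $\varepsilon>0$, it contains $su$ and $g+sw$ whenever $|s|\le2\varepsilon$. Put $P_s:=\{z\in P:z_j=s\}$.

The first expression in (9) shows that $su$ is the unique minimizer of $\ell$ on $P_s$ for $|s|\le2\varepsilon$. The second shows that $g+(s-1)w$ is the unique minimizer for $|s-1|\le2\varepsilon$.

Let $z(s)$ minimize $\frac12x^{\mathsf T}Qx+M\ell(z)$ on $P_s$, where $z=(x,A_{\rm in}x)$. By compactness, $z(s)$ tends to these minimizers as $M\to\infty$. For large $M$, we thus have

$$
z_i(-\varepsilon)<z_i(0),\qquad z_i(1)>z_i(1+\varepsilon).
\tag{10}
$$

Now take $b_{\rm eq}=0$ and $-p_0^{\mathsf T}x=M\ell(z)$. Fix all parameters other than $d_j$ at zero, and use the bounds on the coordinates $e\ne j$ to describe $P$.

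- If $\delta_1>0$, take both bounds on $x_j$ equal to $\delta_1d_j$. The optimum is $z(\delta_1d_j)$.
- If $\delta_1=0$, leave $x_j$ unbounded. The optimum is $z(s)$ with $s=x_j^*(d_j)$. This value is continuous and nondecreasing in $d_j$, and it tends to the extremes of $z_j$ on $P$ as $d_j\to\pm\infty$.

In either case, choose the interval for $d_j$ so that $s$ runs from $-\varepsilon$ to $1+\varepsilon$. The instance is feasible by the convexity of $P$. By (10), the upper limit of $x_i^*$ exceeds its values at both endpoints. ■
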